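# The price of learning the shrinkage degree in $L_2$-re-scale boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting multiplies the current ensemble by a factor before adding a weak learner. The factor can be prescribed ($L_2$-RBoosting) or fitted to the sample ($L_2$-DDRBoosting), and the orthogonal greedy algorithm (OGA) goes further by refitting every coefficient. We determine the statistical cost of these choices when the convex hull of the weak learners has entropy $O(\varepsilon^{-\mu})$, $0<\mu<2$. A prescribed shrinkage degree gives the minimax rate $m^{-2/(2+\mu)}$ from $m$ samples. We prove that the worst-case rate of $L_2$-DDRBoosting is $m^{-2/(2+3\mu)+o(1)}$, and that the worst-case rate of OGA has exact order $(\log m)^{-2/\mu}$. Moreover, no scheme whose steps fit the sample at least as well as the data-driven step is minimax optimal. The lower bounds hold for every stopping rule, including one that knows the regression function.

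## I. Introduction

Boosting builds a regression estimate by repeatedly fitting a weak learner to the current residual [2]. In the worst case, the training error of plain $L_2$-Boosting decreases slowly [3]. Re-scale boosting [4], which comes from relaxed greedy approximation [5], repairs this by multiplying the ensemble by $1-\alpha_k$ at step $k$.

Xu, Lin, Wang and Xu [1] asked how the shrinkage degree $\alpha_k$ should be chosen. They compared the schedule $\alpha_k=2/(k+u)$ with the value that minimizes the empirical risk. They recommended the schedule because they could bound the $\ell^1$ norm of its output, which gives a faster rate under an entropy assumption. Their experiments agreed. However, they proved only upper bounds, so it remained open whether the data-driven choice is really worse.

Other results point the opposite way. For dictionaries of polynomial size, OGA and relaxed algorithms share the rate $m^{-1/2}$ up to logarithms [6], [7]. Under an entropy assumption, the training error of OGA decreases at the optimal rate [8], [9]. Fast learning rates for relaxed algorithms have been obtained by controlling the $\ell^1$ norm through a penalty [10] or truncation [11], and these works do not show that any such control is needed.

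This paper settles the comparison under the entropy assumption of [1]. The results are as follows, where $\varepsilon$ denotes the excess empirical risk.

| Re-weighting | Bound on the $\ell^1$ norm before overfitting | Worst-case learning rate |
|---|---|---|
| prescribed factor | $O(1)$ | $m^{-2/(2+\mu)}$ |
| fitted factor | $\varepsilon^{-1-o(1)}$ | $m^{-2/(2+3\mu)+o(1)}$ |
| all coefficients fitted | $O(2^k)$ | $(\log m)^{-2/\mu}$ |

The first row is a benchmark. The last two rows, with matching upper and lower bounds on the rate, are the main results.

The mechanism is as follows. The first weak learner picks up a negligible amount of noise. The fitted shrinkage degrees are then *negative* at every step, and they amplify this noise before the signal has been learned.

Section II describes the algorithms, Section III states the results, and Section IV proves them. Section V concludes.

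## II. $L_2$-RBoosting, $L_2$-DDRBoosting and corrective schemes

Let $(x_i,y_i)_{i=1}^m$ be i.i.d. with law $\rho$ on $\mathcal X\times[-1,1]$. Let $f_\rho$ be the regression function, $\|\cdot\|_\rho$ the $L^2(\rho_X)$ norm, and $\pi$ the clipping to $[-1,1]$. We write $\langle f,g\rangle=\frac1m\sum_i f(x_i)g(x_i)$ and $\|f\|^2=\langle f,f\rangle$, and use the same notation for $y=(y_i)$ and the noise $\xi=y-f_\rho$. The excess empirical risk is
$$D(f)=\|y-f\|^2-\|\xi\|^2=\|f-f_\rho\|^2-2\langle \xi,f-f_\rho\rangle .$$

The dictionary $S$ is a finite set of functions bounded by $1$. Put
$$\|f\|_1=\min\Big\{\sum_{g\in S}|a_g|: f=\sum_{g\in S}a_gg\Big\},\qquad B_R=\{f:\|f\|_1\le R\}.$$

**Algorithm 1.**

*Step 1 (Initialization).* Set $f_0=0$.

*Step 2 (Projection of gradient).* With $r_{k-1}=y-f_{k-1}$, choose $g_k\in S$ maximizing $|\langle r_{k-1},g\rangle|$. Ties are broken arbitrarily.

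*Step 3 (Update).* Use one of the following rules.

- **RBoosting:** $f_k=(1-\alpha_k)f_{k-1}+\langle y-(1-\alpha_k)f_{k-1},g_k\rangle g_k$, with $\alpha_k=2/(k+u)$ and a fixed integer $u\ge1$.
- **DDRBoosting:** $f_k$ minimizes $\|y-f\|$ over $\mathrm{span}\{f_{k-1},g_k\}$.
- **OGA:** $f_k$ minimizes $\|y-f\|$ over $\mathrm{span}\{g_1,\dots,g_k\}$.

*Step 4 (Iteration).* Increase $k$ and return to Step 2.

The first two rules are Algorithms 2 and 3 of [1]. DDRBoosting is the greedy algorithm with free relaxation of [5].

**Definition 2.1.** A *corrective scheme* uses Steps 1 and 2, and takes any $f_k\in\mathrm{span}\{g_1,\dots,g_k\}$ whose empirical risk is at most the minimum over $\mathrm{span}\{f_{k-1},g_k\}$.

DDRBoosting and OGA are the two extreme corrective schemes.

## III. Theoretical behaviors

### A. The class of problems and a benchmark

Let $\mathcal N_2(\mathcal F,\varepsilon)$ be the covering number of $\mathcal F$ in the empirical norm, maximized over all samples of all sizes.

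**Assumption 3.1.** For fixed $\mu\in(0,2)$, $L\ge L_0(\mu)$, $B\ge1$ and $b\in(0,1/5]$,
$$\log\mathcal N_2(B_1,\varepsilon)\le L\varepsilon^{-\mu}\quad(\varepsilon>0),\qquad \|f_\rho\|_1\le B,\qquad \|f_\rho\|_\rho\ge b .$$

The entropy condition is that of [1], and $L_0(\mu)$ comes from Lemma 4.4. The last condition excludes a vanishing signal. It is used only for the upper bound in Theorem 3.3.

For an algorithm $\mathsf A$, define
$$\mathcal R_m(\mathsf A)=\sup_{(S,\rho)}\ \mathbf E\ \inf_{k\ge0}\|\pi f_k-f_\rho\|_\rho^2,$$
where the supremum is over all pairs satisfying Assumption 3.1.

A lower bound on $\mathcal R_m$ applies to every stopping rule. Our upper bounds are attained at some $k\le m$, so hold-out validation achieves them as well [14, Th. 7.1]. Throughout, $m$ is large, and $c,C$ are positive constants depending only on fixed parameters.

**Proposition 3.2.** *RBoosting stopped at $k=\lfloor m^{2/(2+\mu)}\rfloor$ satisfies $\mathbf E\|\pi f_k-f_\rho\|_\rho^2\le Cm^{-2/(2+\mu)}$. No estimator has a smaller worst-case order.*

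### B. Learning rates of data-driven re-weighting

**Theorem 3.3.** $\ \mathcal R_m(\mathrm{DDRBoosting})=m^{-\frac{2}{2+3\mu}+o(1)}.$

Thus fitting one extra scalar per step has the same effect as tripling the entropy exponent. For $\mu>2/3$ the rate is slower than the bound $m^{-1/2}\log m$ in [1]. That bound rests on a sample error of order $k\log m/m$, which requires a dictionary of polynomial size or a similar restriction.

**Theorem 3.4.** $\ c(\log m)^{-2/\mu}\le\mathcal R_m(\mathrm{OGA})\le C(\log m)^{-2/\mu}.$

Hence the entropy condition that makes OGA an optimal approximation method gives it no polynomial learning rate. This is so even for small $\mu$, where the rate of RBoosting is close to $m^{-1}$.

### C. Scope of the lower bounds

No intermediate amount of refitting restores optimality.

**Theorem 3.5.** *Every corrective scheme $\mathsf A$ satisfies $\mathcal R_m(\mathsf A)\ge m^{-\frac{2}{2+7\mu/3}-o(1)}$.*

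Normalizing the weak learners does not restore it either.

**Theorem 3.6.** *Suppose Step 2 maximizes $|\langle r_{k-1},g\rangle|/\|g\|$. Then the lower bound of Theorem 3.4 still holds, and $\mathcal R_m(\mathrm{DDRBoosting})\ge m^{-\frac2{2+\mu}+c}$ for some $c=c(\mu)>0$.*

In the examples for Theorem 3.6, all empirical norms exceed $1/4$ outside an event of exponentially small probability. Normalization then changes $\|\cdot\|_1$ by a factor of at most $4$, so normalized RBoosting keeps the rate of Proposition 3.2 on them.

## IV. Proofs

Write $D_k=D(f_k)$ and $\lambda_k=\max_{g\in S}|\langle r_k,g\rangle|$. Note that $D_0\le1$.

### A. Sample error and the benchmark

**Lemma 4.1.** *Let $R\ge B$, $\delta>0$ and $\varepsilon_R=(R^\mu/m)^{2/(2+\mu)}$. With probability at least $1-2/m$, all $f\in B_R$ satisfy*
$$\|\pi f-f_\rho\|_\rho^2\le 2D(f)+C_1\varepsilon_R,\tag{1}$$
$$|\langle\xi,f-f_\rho\rangle|\le\delta\|f-f_\rho\|^2+C_\delta\,\varepsilon_R\log^2m .\tag{2}$$

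*Proof.* We use the following inequality from [15], also stated in [1]. If a uniformly bounded class satisfies $\mathbf Eg^2\le C\,\mathbf Eg$ and $\log\mathcal N_2\le a\varepsilon^{-\mu}$, then with probability $1-e^{-t}$ all its members satisfy
$$\mathbf Eg\le \frac2m\sum_i g(x_i,y_i)+C\big((a/m)^{2/(2+\mu)}+t/m\big).$$
Apply it to $g=(\pi f-Y)^2-(f_\rho-Y)^2$, $f\in B_R$. Here $|g|\le4$, $\mathbf Eg^2\le16\,\mathbf Eg$ and $a=L(4R)^\mu$. Taking $t=\log m$ and using $D(\pi f)\le D(f)$ gives (1).

By [16, Lemma 8.4], independent centered bounded errors and a bounded class of empirical entropy at most $L\varepsilon^{-\mu}$ satisfy
$$\mathbf P\Big(\sup_h\sqrt m\,|\langle\xi,h\rangle|/\|h\|^{1-\mu/2}\ge T\Big)\le Ce^{-T^2/C^2}\qquad(T\ge C).$$
Apply this to $B_1$, conditionally on the design, with $T=\log m$ and $h=(f-f_\rho)/(2R)$. Young's inequality gives (2). ∎

*Proof of Proposition 3.2.* The argument is in the spirit of the penalized greedy analysis of [10]. Write $\alpha=\alpha_k$, and let $\beta_k$ be the coefficient of $g_k$ in Step 3. Then $|\beta_k|\ge(1-\alpha)\lambda_{k-1}-\alpha$ and
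$$\|r_k\|^2\le\|(1-\alpha)r_{k-1}+\alpha\xi+\alpha f_\rho\|^2-\beta_k^2 .$$
Expand the square, and use convexity and $\langle r_{k-1},f_\rho\rangle\le B\lambda_{k-1}$. This gives
$$D_k\le(1-\alpha)D_{k-1}+2\alpha B(|\beta_k|+\alpha)+\alpha^2-\beta_k^2\le(1-\alpha)D_{k-1}-\tfrac12\beta_k^2+5B^2\alpha^2 .$$
The weights $w_k=(k+u)(k+u-1)$ satisfy $(1-\alpha_k)w_k=w_{k-1}$. Therefore
$$w_kD_k+\tfrac12\sum_{j\le k} w_j\beta_j^2\le w_0+20B^2k,\qquad w_k\|f_k\|_1\le\sum_{j\le k}w_j|\beta_j| .$$
By Cauchy–Schwarz, the convex functional $\Phi(f)=D(f)+\|f\|_1^2/(2k)$ satisfies $\Phi(f_k)\le A/k$, where $A=u+20B^2$. Also $\Phi(f_\rho)\le A/k$.

Fix a constant $R>B$ with $R^2>2A+C_1R^{2\mu/(2+\mu)}$. If $\|f_k\|_1>R$, some $f$ on the segment $[f_\rho,f_k]$ has $\|f\|_1=R$ and $\Phi(f)\le A/k$. The right side of (1) would then be negative. So $f_k\in B_R$ on the event of Lemma 4.1, and (1) gives the upper bound.

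The minimax bound is the usual application of Assouad's lemma. Take a point $0$ of mass $1/2$ and $d=\lceil m^{\mu/(2+\mu)}\rceil$ other points of equal mass. Let $Y\in\{\pm1\}$ and $f_\rho\in S=\{\frac12\mathbf 1_0+\frac12d^{-1/\mu}v:v\in\{\pm1\}^d\}$. Lemma 4.4 below gives the entropy condition. Neighboring hypotheses have Kullback divergence $O(md^{-1-2/\mu})=O(1)$, so the risk is at least $cd^{-2/\mu}$. ∎

### B. Upper bounds

For DDRBoosting and OGA, $r_k$ is orthogonal to $f_k$ and $f_{k-1}$. As in [6],
$$\|r_k\|^2=\langle r_k,f_\rho+\xi\rangle\le B\lambda_k+\tfrac12(\|r_k\|^2+\|\xi\|^2).$$
With $\Delta_k=D_{k-1}-D_k$, we thus have
$$D_k\le2B\lambda_k,\qquad \Delta_{k+1}\ge\lambda_k^2.\tag{3}$$

To handle a step that overshoots, suppose $D_k>\varepsilon$. Define the *shortened step* $\tilde f=f_k+\vartheta(f_{k+1}-f_k)$, where $\vartheta\in(0,1]$ is the largest value with $D(\tilde f)\ge-\varepsilon$. Since $D(\tilde f)=D_k-(2\vartheta-\vartheta^2)\Delta_{k+1}$,
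$$\vartheta\Delta_{k+1}\le D_k+\varepsilon.\tag{4}$$
If $\tilde f\in B_R$ and $C_1\varepsilon_R\le\varepsilon$, then (1) gives $D(\tilde f)\ge-\varepsilon/2$. In that case $\tilde f=f_{k+1}$.

**Lemma 4.2.** *For OGA, if $D_k>\varepsilon$, then $\|\tilde f\|_1\le4B(2^{k+1}-1)$.*

*Proof.* Write $\tilde f=\sum_{j\le k+1}c_jg_j$. For $l\le k$, (3) and (4) give
$$0\le\langle r_l,\tilde f\rangle=D_l-D_k+\vartheta\Delta_{k+1}\le2D_l\le4B\lambda_l .$$
Now $|\langle r_l,g_j\rangle|$ is $0$ for $j\le l$, equals $\lambda_l$ for $j=l+1$, and is at most $\lambda_l$ otherwise. Hence $|c_{l+1}|\le4B+\sum_{j>l+1}|c_j|$. Backward induction finishes the proof. ∎

This is the classical growth estimate for pivoted triangular systems [13]. The example of unbounded growth in three steps in the arXiv version of [8] compares signed inner products, so it is not a run of Step 2.

*Proof of the upper bound in Theorem 3.4.* By [8, Th. 1], the entropy condition implies
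$$\|y-f_k\|^2\le\|y-h\|^2+C\|h\|_1^2k^{-2/\mu}\qquad\text{for all }h\in\mathrm{span}\,S.$$
So the first $K$ with $D_K\le\varepsilon$ is at most $1+C\varepsilon^{-\mu/2}$. Take $\varepsilon=C'(\log m)^{-2/\mu}$, with $C'$ so large that $4B2^K\le R:=m^{1/(2\mu)}$. Then $C_1\varepsilon_R\le\varepsilon$. On the event of Lemma 4.1, Lemma 4.2 gives $f_K\in B_R$, and (1) bounds its error by $3\varepsilon$. The complementary event contributes $O(1/m)$. ∎

For DDRBoosting we must bound products of the fitted factors. The idea is to test each update against a much earlier residual.

**Lemma 4.3.** *Let $0<\delta\le1/10$. Suppose that DDRBoosting satisfies $D_0\ge b^2/2$, $D_K\ge\varepsilon>0$, and $|\langle\xi,f_k-f_\rho\rangle|\le\delta D_k$ for all $k\le K$. Then $\|f_K\|_1\le C_\delta\,\varepsilon^{-1-8\delta}$.*

*Proof.* Change signs so that $\langle r_{k-1},g_k\rangle=\lambda_{k-1}$. Let $g_k^\perp$ be the component of $g_k$ orthogonal to $f_{k-1}$. Then
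$$f_k=f_{k-1}+\beta_kg_k^\perp=p_kf_{k-1}+\beta_kg_k,\qquad\beta_k=\Delta_k/\lambda_{k-1},$$
with $p_1=1$. For $k\ge1$ we have $\|f_k\|\ge\lambda_0\ge c_0:=b^2/(4B)$. Hence $|p_k-1|\le\beta_k/c_0$.

Put $t_k=\log(D_0/D_k)$ and $\kappa_k=\lambda_k/D_k$. Then $\kappa_k\ge1/(2B)$, $\kappa_0\le2/b^2$, and
$$\beta_k\le\min\{1,t_k-t_{k-1}\}/\kappa_{k-1}.$$
Let $G=1/\delta$ and $J=\lfloor t_K/G\rfloor$. For $0\le j\le J$ define
$$I_j=\{1\le k\le K:jG\le t_{k-1}<(j+1)G\},\qquad\bar\kappa_j=\min\{\kappa_l:l\le K,\ t_l<(j+1)G\}.$$
Then $\sum_{k\in I_j}\beta_k\le(G+1)/\bar\kappa_j$. In particular, any product of $|p_k|$ over indices in $I_0\cup I_1$ is at most $C_\delta$.

Let $j\ge2$, let $l$ attain $\bar\kappa_{j-2}$, and put $U_k=\langle r_l,f_k\rangle$. Write $E_k=f_k-f_\rho$, so that $\|E_k\|^2\le2D_k$. Since $r_l\perp f_l$,
$$U_k=\langle\xi-E_l,E_k-E_l\rangle=D_l+\langle\xi,E_l\rangle+\langle\xi,E_k\rangle-\langle E_l,E_k\rangle .$$
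If $t_k\ge jG$, then $D_k\le e^{-G}D_l$, and therefore
$$|U_k-D_l|\le(2\delta+2e^{-G/2})D_l\le3\delta D_l.$$
The identity $p_kU_{k-1}=U_k-\beta_k\langle r_l,g_k\rangle$ now gives
$$|p_k|\le\frac{U_k}{U_{k-1}}\exp\Big(\frac{\beta_k\bar\kappa_{j-2}}{1-3\delta}\Big)\qquad(k\in I_j).$$
The ratios telescope. So the product over any subinterval of $I_j$ is at most
$$2\exp\Big(\frac{G+1}{1-3\delta}\cdot\frac{\bar\kappa_{j-2}}{\bar\kappa_j}\Big).$$
The sequence $\bar\kappa_j$ is nonincreasing, so
$$\sum_{j=2}^J\frac{\bar\kappa_{j-2}}{\bar\kappa_j}\le J+2B\sum_{j=2}^J(\bar\kappa_{j-2}-\bar\kappa_j)\le J+4B\kappa_0 .$$
Since $\delta\log2+\frac{1+\delta}{1-3\delta}\le1+7\delta$, every product $\prod_{k=i+1}^K|p_k|$ is at most $C_\delta e^{(1+7\delta)t_K}$. Finally,
$$\|f_K\|_1\le\sum_{i\le K}\beta_i\prod_{k=i+1}^K|p_k|,\qquad\sum_{i\le K}\beta_i\le2Bt_K,\qquad e^{t_K}\le1/\varepsilon .\qquad∎$$

*Proof of the upper bound in Theorem 3.3.* Fix $0<\sigma<2/(2+3\mu)$. Put $\varepsilon=m^{-\sigma}$ and $R=\varepsilon^{-1-9\delta}$, with $\delta$ so small that $\varepsilon_R\le m^{-c}\varepsilon$. Work on the event of Lemma 4.1, with $\delta/4$ in place of $\delta$. By Hoeffding's inequality we may also assume $D_0\ge b^2/2$.

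Suppose $f_0,\dots,f_k\in B_R$ and $D_k>\varepsilon$. Then (2) and $\|E_j\|^2=D_j+2\langle\xi,E_j\rangle$ give $|\langle\xi,E_j\rangle|\le\delta D_j$ for $j\le k$. Lemma 4.3 yields $\|f_k\|_1\le C_\delta\varepsilon^{-1-8\delta}$. By (3) and (4), $\vartheta\beta_{k+1}\le4B$, so
$$\|\tilde f\|_1\le\|f_k\|_1+4B(1+\|f_k\|_1/c_0)\le R .$$
Hence $f_{k+1}=\tilde f\in B_R$.

By induction, the first iterate with $D_K\le\varepsilon$ lies in $B_R$. By (1), its error is at most $3\varepsilon$. By (3), $K\le1+4B^2/\varepsilon\le m$. ∎

### C. Tools for the lower bounds

**Lemma 4.4.** *Suppose $S$ lies in a sum of at most four sets, each of one of these types:*

*(a) the functions supported on $d$ given points and bounded by $3d^{-1/\mu}$;*

*(b) the absolutely convex hull of $n$ functions bounded by $3n^{1/2-1/\mu}$.*

*Then $\log\mathcal N_2(B_1,\varepsilon)\le L_0(\mu)\varepsilon^{-\mu}$ for all $\varepsilon>0$.*

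*Proof.* It suffices to treat one set and omit the factor $3$. In case (a), the entropy is at most $d\log\lceil d^{-1/\mu}/\varepsilon\rceil\le C\varepsilon^{-\mu}$.

Case (b) is standard; compare [17]. Put $x=\varepsilon n^{1/\mu}$. For $x>\sqrt n$, one ball suffices. For $1\le x\le\sqrt n$, Maurey's sampling argument with $\lceil n/x^2\rceil$ terms bounds the entropy by $2nx^{-2}\log(e+2ex^2)$. For $x<1$, refining the net for $x=1$ by a volume argument gives $Cn+n\log(3/x)$. Each bound is at most $Cnx^{-\mu}=C\varepsilon^{-\mu}$. ∎

Each example below contains a *noise block* $Z$ of $d$ points, each of mass $1/(3d)$, where $d\le m$ and $d\to\infty$. On $Z$ the response is a fair random sign. Off $Z$ it equals $f_\rho(X)$. Extend each $v\in\{\pm1\}^Z$ by zero, and put
$$\nu=\sqrt{d/m},\qquad\zeta=\max_{v\in\{\pm1\}^Z}\langle\xi,v\rangle .$$

**Lemma 4.5.** *With probability at least $3/4$, we have $\nu/5\le\zeta\le2\nu$, and every function $f$ satisfies*
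$$D(f)\ge-6\nu\|\pi f-f_\rho\|_\rho.\tag{5}$$

*Proof.* Let $W_z=\langle\xi,\mathbf 1_z\rangle$, so that $\zeta=\sum_z|W_z|$. The variable $mW_z$ has variance $V=m/(3d)\ge1/3$ and fourth moment at most $V+3V^2\le6V^2$. Hölder's inequality gives $\mathbf E|mW_z|\ge\sqrt{V/6}$, so $\mathbf E\zeta\ge\nu/\sqrt{18}$. By the Efron–Stein inequality, $\mathrm{Var}\,\zeta\le2/m=o(\nu^2)$. Thus $\zeta\ge\nu/5$ with probability tending to one.

By Markov's inequality, $3d\sum_zW_z^2\le9\nu^2$ with probability at least $8/9$. Cauchy–Schwarz then gives $|\langle\xi,h\rangle|\le3\nu\|h\|_\rho$ for all $h$. This implies $\zeta\le2\nu$. It also implies (5), because $D(f)\ge D(\pi f)\ge-2\langle\xi,\pi f-f_\rho\rangle$. ∎

For a corrective scheme, $D_k$ is nonincreasing. So once $D_k\le-c\nu^2$, (5) shows that *this and all later iterates* have squared error at least $c^2\nu^2/36$.

### D. Lower bounds in Theorems 3.3 and 3.5

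As in [12], we prescribe a path and then construct a dictionary that forces it.

**Parameters.** Let $\theta=1$ for Theorem 3.3 and $\theta=2/3$ for Theorem 3.5. Fix $\sigma$ with $\frac{2}{2+(1+2\theta)\mu}<\sigma<1$. We can then choose $\sigma'>0$ with
$$(1-\sigma)/\mu-\sigma/2<\sigma'<\theta\sigma .$$
Put $p=1+\frac1N$ and $q=1-\frac1{N-2}$, where the integer $N\ge4$ is so large that $\sigma'\log(1/q)<\theta\sigma\log p$. Set
$$d=\lceil m^{1-\sigma}\rceil,\qquad n=1+\lceil\sigma'\log m/\log p\rceil,\qquad\eta=\nu p^{1-n}/20 .$$
Then $\eta\le d^{-1/\mu}$.

**The problem.** Let $\mathcal X=\{1,\dots,n\}\cup Z$. The point $1$ has mass $1/3$, and the points $2,\dots,n$ share mass $1/3$ equally. Define
$$\varphi_1=\tfrac12\mathbf 1_1,\qquad\varphi_j=\frac{q^{j/2}}{Nn^{1/\mu}}\mathbf 1_j\ \ (j\ge2),\qquad F_k=\sum_{j\le k}\varphi_j,\qquad f_\rho=F_n .$$
The dictionary consists of $f_\rho$ and the functions
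$$h_{1,v}=2(\varphi_1+\eta v)\quad(v\in\{\pm1\}^Z),\qquad h_j=N\varphi_j-F_{j-1}\quad(2\le j\le n).$$
Assumption 3.1 holds by Lemma 4.4.

We work on an event of probability at least $1/2$ on which Lemma 4.5 applies and the empirical masses of $Z$ and of each point outside $Z$ are $1+o(1)$ times their true masses. Put $\tau_j=\|\varphi_j\|^2$ and $T_k=\sum_{j>k}\tau_j$. Then $\tau_j$ is decreasing, and
$$T_k\le(N-1)\tau_{k+1}\quad(1\le k<n),\qquad\nu^{2\theta}\le m^{-c}\tau_n.\tag{6}$$

**Selection.** We have $\langle y,h_{1,v}\rangle=2\tau_1+2\eta\langle\xi,v\rangle$, while the other correlations are at most $\tau_1+o(1)$ in absolute value. So the first learner is some $h_{1,v}$ with $\langle\xi,v\rangle=\zeta$. Fix this $v$.

*Claim.* Let $1\le k<n$ and $f_k=F_k+e+sv$, with $e$ supported on $\{1,\dots,k\}$. If $s=O(\nu)$ and $\max_{g\in S}|\langle e,g\rangle|=o(\tau_n)$, then Step 2 selects $h_{k+1}$.

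Indeed, $r_k=(F_n-F_k)-e+(\xi-sv)$. The last two terms change each correlation by $o(\tau_n)+O(\eta\nu)=o(\tau_n)$. The inner product of $F_n-F_k$ with a learner is:

- $N\tau_{k+1}$ for $h_{k+1}$;
- $0$ for every $h_{1,v'}$ and for $h_2,\dots,h_k$;
- $T_k$ for $f_\rho$;
- $N\tau_j-(\tau_{k+1}+\dots+\tau_{j-1})\in[-T_k,(N-1)\tau_{k+1}]$ for $h_j$ with $j\ge k+2$.

By (6), $h_{k+1}$ wins with margin $(1-o(1))\tau_{k+1}$. This proves the claim.

The prescribed path is $\bar f_k=F_k+\bar s_kv$, where $\bar s_k=\eta p^{k-1}$. It satisfies
$$\bar f_k=p\bar f_{k-1}+h_k/N,\qquad\bar s_n=\nu/20\le\zeta/4.$$
Its shrinkage degree is $1-p=-1/N$.

It suffices to show that the first $n$ selections are $h_{1,v},h_2,\dots,h_n$ and that $D_n\le-c\nu^2$. The iterates with $k<n$ then vanish at the point $n$, so their squared error is at least $\|\varphi_n\|_\rho^2\ge\nu^2$. All later iterates are covered by (5). Hence $\mathcal R_m\ge cm^{-\sigma}$, and letting $\sigma$ decrease to its lower limit gives the stated exponents.

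*Proof of the lower bound in Theorem 3.3.* Let $|e|_*=\sum_j|\langle e,\varphi_j\rangle|$. We show by induction on $k\le n$ that $f_k=F_k+e_k+s_kv$, with $e_k$ supported on $\{1,\dots,k\}$ and
$$|\log(s_k/\bar s_k)|\le k/n^2,\qquad|e_k|_*\le ks_k\zeta.\tag{7}$$
For $k=1$ we have $f_1=\gamma(\varphi_1+\eta v)$ with $1\le\gamma\le1+\eta\zeta/\tau_1$, so (7) holds.

Assume (7), and put $\omega=s_k\zeta$ and $w=e_k+s_kv$. By (6), $\omega/\tau_n=O(m^{-c})$. Since $s_k\le\zeta/3$,
$$\|w\|^2\le n^2\omega^2/\tau_n+s_k^2\le\omega.\tag{8}$$
Also $|\langle e_k,g\rangle|\le N|e_k|_*=o(\tau_n)$ for $g\in S$. So $h_{k+1}$ is selected if $k<n$.

Put $\psi=(h_{k+1}+f_k)/N=\varphi_{k+1}+w/N$. From $r_k\perp f_k$ we get $\langle w,f_k\rangle=\langle\xi,f_k\rangle=\omega$. Let $\psi^\perp$ be the component of $\psi$ orthogonal to $f_k$. Then
$$\langle\psi,f_k\rangle=\frac\omega N,\qquad\langle r_k,\psi\rangle=\tau_{k+1}+\frac{\omega-\|w\|^2}N,\qquad\tau_{k+1}\le\|\psi^\perp\|^2\le\tau_{k+1}+\frac\omega{N^2}.$$
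Therefore $f_{k+1}=f_k+\gamma\psi^\perp=(1-x)f_k+\gamma\psi$, where
$$|\gamma-1|\le\frac{\omega}{N\tau_{k+1}},\qquad x=\frac{\gamma\omega}{N\|f_k\|^2}.$$
With $p'=1-x+\gamma/N=p+o(n^{-2})$, this reads
$$s_{k+1}=p's_k,\qquad e_{k+1}=p'e_k+(\gamma-1)\varphi_{k+1}-xF_k .$$
Since $|F_k|_*=\|F_k\|^2=(1+o(1))\|f_k\|^2$, we get
$$|e_{k+1}|_*\le p'k\omega+3\omega/N\le(k+1)s_{k+1}\zeta.$$
This proves (7). At $k=n$, (8) gives $D_n=\|w\|^2-2\omega\le-\omega\le-c\nu^2$. ∎

*Proof of Theorem 3.5.* Let $P_k$ be the empirical projection onto $V_k=\mathrm{span}\{h_{1,v},h_2,\dots,h_k\}$. With $\bar s_0=0$, the elements of $V_k$ have the form
$$h=\sum_{j\le k}x_j\big(\varphi_j+(\bar s_j-\bar s_{j-1})v\big).\tag{9}$$
Since $|x_j|\le\|h\|/\sqrt{\tau_n}$, the coefficient $s$ of $v$ in $h$ satisfies $|s|\le\bar s_k\|h\|/\sqrt{\tau_n}$. Moreover $\langle y-\bar f_k,h\rangle=s(\zeta-\bar s_k\|v\|^2)$. It follows that
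$$\|P_ky-\bar f_k\|\le\varrho_k:=\bar s_k\zeta/\sqrt{\tau_n}.$$

We show by induction that the selections are as prescribed and that $\|f_k-\bar f_k\|\le2k\varrho_k$. This holds for $f_1=P_1y$. If $h_k$ has just been selected, Definition 2.1 makes $f_k$ at least as close to $P_ky$ as
$$pf_{k-1}+h_k/N=\bar f_k+p(f_{k-1}-\bar f_{k-1}).$$
Hence $\|f_k-\bar f_k\|\le2\varrho_k+p\|f_{k-1}-\bar f_{k-1}\|\le2k\varrho_k$. By (6) with $\theta=2/3$, we have $n\varrho_n=o(\tau_n)$ and $n\varrho_n=o(\nu)$. So the claim applies, and $h_{k+1}$ is selected if $k<n$.

Finally,
$$D_n\le D(\bar f_n)+\|f_n-P_ny\|^2\le\bar s_n^2-2\bar s_n\zeta+o(\nu^2)\le-c\nu^2.\qquad∎$$

### E. Lower bound for OGA in Theorems 3.4 and 3.6

Take $d=m$, so that $\nu=1$, and set
$$n=1+\Big\lceil\frac{\log m}{\mu\log(3/2)}\Big\rceil,\qquad\kappa=n^{1/2-1/\mu},\qquad a=\frac\kappa{4n},\qquad s_j=\frac{(3/2)^{j-n}}{30}.$$
Let $\mathcal X=\{0\}\cup\{\pm1\}^{2n+1}\cup Z$, with mass $1/3$ spread uniformly on each part. Let $\chi_0,\dots,\chi_{2n}$ be the coordinate functions of the cube, extended by zero. Put
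$$f_\rho=\tfrac12\mathbf 1_0+a\sum_{j=1}^{2n}\chi_j.$$
The dictionary consists of $\mathbf 1_0$ and the functions $\frac12\mathbf 1_0+h$, where $h$ is one of
$$h_{1,v}=\kappa(\chi_1+s_1v),\qquad h_j=\kappa\big(\chi_j-\tfrac32\chi_{j-1}\big)\ \ (2\le j\le n),\qquad h_\pm=a\sum_{j=1}^{2n}\chi_j\pm\kappa\chi_0 .$$
The target is the average of two learners, and $s_1\le d^{-1/\mu}$. So Assumption 3.1 holds by Lemma 4.4.

Work on an event of probability at least $1/2$ on which Lemma 4.5 applies, $\|\mathbf 1_0\|^2=\frac13+o(1)$, and $|\langle\chi_i,\chi_j\rangle-\delta_{ij}/3|\le m^{-1/3}$ for all $i,j$.

Every $h$ above has $\|h\|^2\asymp\kappa^2\to0$ and $|\langle y,h\rangle|=O(\kappa a)=o(\kappa^2)$. So $\mathbf 1_0$ is selected first, with or without normalization. All later residuals are orthogonal to $\mathbf 1_0$, and the norms of the remaining learners agree up to a factor $1+o(1)$.

Next, $\langle r_1,\chi_j\rangle=a/3+o(a)$ for $j\ge1$, and $\langle r_1,\chi_0\rangle=o(a)$. Thus each $h_{1,v}$ has correlation $(1+o(1))\kappa a/3$, and the others have at most $(1+o(1))\kappa a/6$. All the $h_{1,v}$ have the same empirical norm, so the second selection has $\langle\xi,v\rangle=\zeta$.

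Suppose $h_{1,v},h_2,\dots,h_k$ have been selected, with $k<n$. They span the same space as $z_j=\chi_j+s_jv$, $j\le k$. So the iterate is $\frac12\mathbf 1_0+\sum_{j\le k} x_jz_j$. Its empirical norm is at most $1$, which gives $|x_j|\le2$. Its coefficient of $v$ is therefore at most $1/5\le\zeta$ in absolute value, and its residual $r$ satisfies $A:=\langle r,v\rangle\ge0$. Orthogonality and the bound on the Gram matrix give
$$\langle r,\chi_j\rangle=-s_jA\ \ (1\le j\le k),\qquad\langle r,\chi_j\rangle=\tfrac a3+o(a)\ \ (j>k),\qquad\langle r,\chi_0\rangle=o(a).$$
Up to $o(a)$, the absolute correlations divided by $\kappa$ are:

- $\frac a3+\frac32s_kA$ for $h_{k+1}$;
- $\frac a6$ for $h_j$ with $j\ge k+2$;
- at most $\frac a6+\frac3{4n}s_kA$ for $h_\pm$;
- $0$ for all other learners.

So $h_{k+1}$ is selected under either rule.

On the cube, $\pi f_0,\dots,\pi f_{n+1}$ thus depend only on $\chi_1,\dots,\chi_n$. Their squared errors are at least $na^2/3=n^{-2/\mu}/48$. On the other hand, with $x=1/150$,
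$$D_{n+1}\le D(\tfrac12\mathbf 1_0+xz_n)\le x^2-2xs_n\zeta+o(1)\le-x^2+o(1).$$
By (5), every later iterate has error at least an absolute constant. Since $n\asymp\log m$, the lower bound follows. ∎

### F. Normalized DDRBoosting in Theorem 3.6

Here the algorithm may revisit learners many times, so we control only the order in which they first appear.

**The problem.** Modify the example of Section IV-D as follows. Add a point $0$ with $f_\rho(0)=0$, and give the points $0$ and $1$ mass $1/6$ each. Take
$$N=100,\qquad n=\lfloor\log m/(20\log N)\rfloor,\qquad\varphi_j=N^{-n-j}\mathbf 1_j\quad(j\ge2).$$
Keep the definitions of $p,d,\eta,\varphi_1,F_k,f_\rho,h_j,\tau_j,T_k$ and of the event. Since $p^n\ge m^c$, we can fix $\sigma\in(\frac12,\frac2{2+\mu})$ such that $\eta\le d^{-1/\mu}$. Also $\nu^2\le m^{-1/4}\tau_n$.

The learners are
$$h_j\pm\mathbf 1_0,\qquad f_\rho\pm\mathbf 1_0,\qquad(1+2^{-n})\varphi_1-\mathbf 1_0,\qquad(1+2^{1-n})\varphi_1+\eta v+\mathbf 1_0 .$$
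Call the part other than $\pm\mathbf 1_0$ the *core*. Assumption 3.1 holds, and all empirical norms agree up to a factor $1+O(2^{-n})$.

**The first two steps.** In these steps, points outside $\{0,1\}$ contribute $o(2^{-n})$ to all correlations and norms. On $\{0,1\}$ each learner is, up to sign, $t\varphi_1\pm\mathbf 1_0$ with $t\in\{1,1+2^{-n},1+2^{1-n}\}$. Its normalized correlation with $y$ has positive derivative in $t$. So the last listed type is selected first, with $\langle\xi,v\rangle=\zeta$.

On $\{0,1\}$ we then have $r_1=(4\varphi_1-\mathbf 1_0)/5+o(1)$. Its normalized correlation with $t\varphi_1+\mathbf 1_0$ is $o(1)$. Its normalized correlation with $t\varphi_1-\mathbf 1_0$ is positive and has positive derivative at $t=1$. So $(1+2^{-n})\varphi_1-\mathbf 1_0$ is selected second. Both coefficients in $f_2$ are $\frac12+o(1)$, and $D_2=o(1)$.

**Later steps.** Say that an iterate $f$ is *in stage $k$* if all cores selected after step two are among $h_2,\dots,h_k$ and $D(f)\le3\tau_k$. Thus $f_2$ is in stage $1$. An iterate in stage $k$ equals $x_0\mathbf 1_0$ plus a function of the form (9), with all $\bar s_j$ multiplied by a fixed factor $\frac12+o(1)$.

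Let $s$ be its coefficient of $v$, let $r=y-f$, and put
$$Q=\|x_0\mathbf 1_0\|^2+\sum_{j=1}^k(1-x_j)^2\tau_j,\qquad M_j=\langle r,F_j\rangle .$$
We have $D(f)=Q+T_k+s^2\|v\|^2-2s\zeta\ge Q-C\nu^2$. Hence $Q\le4\tau_k$, $|x_j|\le3$ for $1\le j\le k$, and $s=O(\nu)$. From $r\perp f$ we get $M_k=Q+O(\nu^2)$.

Let $\Lambda$ be the maximum of $|M_k|$ and the absolute correlations of $r$ with all cores. Since $r$ is orthogonal to the last selected learner, $|\langle r,\mathbf 1_0\rangle|\le\Lambda$. The identity $(N+1)M_{j-1}=NM_j-\langle r,h_j\rangle$ gives
$$|M_j|\le\Lambda-p^{j-k}(\Lambda-|M_k|)\qquad(1\le j\le k).\tag{10}$$
Thus $|\langle r,\varphi_j\rangle|\le2\Lambda/N$ for $2\le j\le k$, and
$$Q=\frac{\langle r,\mathbf 1_0\rangle^2}{\|\mathbf 1_0\|^2}+\sum_{j=1}^k\frac{\langle r,\varphi_j\rangle^2}{\tau_j}\le\begin{cases}C\Lambda^2,&k=1,\\ 5\Lambda^2/(N^2\tau_k),&k\ge2.\end{cases}\tag{11}$$
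Together with $Q\le4\tau_k$, or $Q=o(1)$ when $k=1$, this gives $Q\le5\Lambda/N$.

Call $f$ *terminal* if $k=n$ and $Q<\nu^2/400$. Suppose $f$ is not terminal. If $k<n$, the identity $\langle r,h_{k+1}\rangle=N\tau_{k+1}-M_k$ gives $N\tau_{k+1}\le2\Lambda$. If $k=n$, (11) gives $\Lambda^2\ge c\nu^2\tau_n$. In both cases $\nu^2=o(\Lambda)$, so $|M_k|\le6\Lambda/N$.

The cores $f_\rho$ and $h_j$ with $j\ge k+2$ now have correlation at most $|M_k|+T_k+N\tau_{k+2}\le\Lambda/10$, where $\tau_j=0$ for $j>n$. By (10), the cores of the two initial types have correlation at most
$$(1+2^{1-n})|M_1|+O(\eta\nu)\le(1-p^{-n}/2)\Lambda .$$
So $\Lambda$ is attained by one of $h_2,\dots,h_{\min(k+1,n)}$. These cores come with both signs of $\mathbf 1_0$. Hence the selected core has correlation at least $(1-O(2^{-n}))\Lambda$, and it is one of them.

If the selected core is $h_{k+1}$, then $\Lambda\le2N\tau_{k+1}$. Then (11) gives $Q\le\tau_{k+1}$, so $D(f)\le3\tau_{k+1}$. The next iterate is therefore in stage $k$ or stage $k+1$.

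**The error.** The iterates $f_0,f_1$ and those in stages $k<n$ vanish at the point $n$. A nonterminal iterate in stage $n$ has $Q\ge\nu^2/400$ and is not clipped outside $Z$. All of these have squared error at least $c\nu^2$.

A terminal iterate has $x_j=1+o(1)$ for all $j\ge1$. Hence $s=(1+o(1))\nu/40$ and
$$D(f)\le Q+s^2-2s\zeta\le-\nu^2/400.$$
So (5) covers it and all its successors. Thus $\mathcal R_m\ge cm^{-\sigma}$ with $\sigma<2/(2+\mu)$. ∎

## V. Conclusion

The recommendation in [1] to prescribe the shrinkage degree is justified at the level of learning rates. Fitting the degree replaces the entropy exponent $\mu$ by $3\mu$, and fitting every coefficient leaves only a logarithmic rate. Neither stopping, partial refitting nor normalization restores the minimax rate.

These are worst-case statements. The hard problems depend on $m$, have noise on only part of the input space, and use exponentially many weak learners. For OGA a superpolynomial dictionary is unavoidable, by [6]. We do not know whether DDRBoosting can be suboptimal on dictionaries of polynomial size, and we have not determined its exact exponent under normalized selection.
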